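# Distribution of proper delay times at arbitrary coupling: An elementary derivation for the unitary class

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Sommers–Savin–Sokolov formula for the distribution of proper delay times is proved without supersymmetry. The Hamiltonian belongs to the Gaussian unitary ensemble, and its size tends to infinity. The energy inside the spectrum, the number of channels and the positive coupling constants are fixed but arbitrary. Convergence holds in total variation. The Schur averages of the limiting inverse time-delay matrix are determinants of Legendre polynomials, and the formula follows from them by Cramer's rule and one integration by parts. The case of equivalent channels is included.

---

Since the work of Wigner and Smith [1], the duration of a collision has been described through the energy derivative of the scattering matrix. In a chaotic system this duration fluctuates strongly, and its statistics depends on how well the interior is coupled to the continuum; see [2] for a recent review.

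For $N$ internal states and $M$ channels, the Wigner–Smith matrix at energy $E$ is [3]

$$
Q=V^\dagger\frac1{(E-\mathcal H)^\dagger}\,\frac1{E-\mathcal H}V,\qquad \mathcal H=H-\frac i2VV^\dagger . \tag{1}
$$

Its eigenvalues $q_c$ are the proper delay times. We take $H$ from the Gaussian unitary ensemble, with weight $\exp(-\frac N2\operatorname{tr}H^2)$. The $N\times M$ matrix $V$ is nonrandom, with $V^\dagger V=2\gamma$, where $\gamma=\operatorname{diag}(\gamma_c)$ and all $\gamma_c>0$. For $|E|<2$ put

$$
\kappa=\sqrt{1-E^2/4},\qquad t_H=2\kappa N,\qquad g_c=\frac{\gamma_c+\gamma_c^{-1}}{2\kappa}\ge1 .
$$

Here $t_H$ is the Heisenberg time, and $T_c=2/(g_c+1)$ are the transmission coefficients.

Brouwer, Frahm and Beenakker [4] found that at ideal coupling the inverse delay times form a Laguerre ensemble. Sommers, Savin and Sokolov [5] then obtained the density of delay times for arbitrary $g_c$. They integrated over a supersymmetric saddle-point manifold and continued the resulting Green's function analytically, leaving the details for a longer account. The extension to absorption [6] uses the same method. Another line of work maps nonideal onto ideal coupling [7,8], which expresses the distribution of $Q$ as a matrix integral. For equivalent channels, Araujo [9] recently combined this map with Schur functions to compute moments of $Q$. We know of no derivation of the density of [5] along this second line.

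In this Letter we give one, starting from (1). For fixed $M$, $E$ and $\gamma$, we prove that the distribution

$$
\mathcal P_{M,N}(t)=\frac1M\Big\langle\sum_{c=1}^M\delta(t-q_c/t_H)\Big\rangle \tag{2}
$$

converges as $N\to\infty$ to the density of [5], Eq. (21) below. The idea is to use the moments of $\Gamma=t_HQ^{-1}$. Only finitely many moments of $Q$ exist in the limit, whereas those of $\Gamma$ all exist, are polynomials in the $g_c$, and determine the density.

There are three steps. We first reduce the problem to two independent $M\times M$ matrices, proving the required form of the results of [4,8]. We next compute the Schur averages of $\Gamma$ by an orthogonality argument. Finally we read off the density. Only textbook facts are assumed, and they are stated where used. Throughout, $\Delta(x)=\prod_{i<j}(x_j-x_i)$ and $g=\operatorname{diag}(g_c)$.

We begin with the reduction. Let $U$ be a Haar-distributed $M\times M$ unitary matrix. Let $W>0$ be an independent $M\times M$ Hermitian matrix with density proportional to $(\det W)^Me^{-\operatorname{tr}W}$. We claim that *the eigenvalues of $\Gamma$ converge in total variation to those of $W\Sigma$, where*

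$$
\Sigma=\tfrac12\big(g+U^\dagger gU+hU+U^\dagger h\big),\qquad h=\sqrt{g^2-1}. \tag{3}
$$

By unitary invariance we may take $V=\binom{\sqrt{2\gamma}}{0}$. Let $N>2M$. Outside a set of measure zero we can write uniquely

$$
E-H=\begin{pmatrix}D+Y^\dagger CY&-Y^\dagger C\\-CY&C\end{pmatrix},
$$

with $D$ and $C$ Hermitian of sizes $M$ and $N-M$. Set

$$
\Psi=\binom1Y,\qquad \Theta=(\Psi^\dagger\Psi)^{-1},\qquad X=N\Theta .
$$

Then $(E-H)\Psi=\binom D0$ and $(E-\mathcal H)\Psi=\binom{D+i\gamma}0$, so (1) gives

$$
\Gamma=\kappa\,\gamma^{-1/2}(D+i\gamma)\,X\,(D-i\gamma)\,\gamma^{-1/2}. \tag{4}
$$

It remains to find the joint law of $D$ and $X$.

Put $J=(1+YY^\dagger)^{1/2}$. The columns of $\Xi=\binom{-Y^\dagger}{1}J^{-1}$ are an orthonormal basis of the orthogonal complement of the range of $\Psi$. We use $H'=\Xi^\dagger H\Xi$ as a variable in place of $C$. The two are related by

$$
JCJ=E-H'-D',\qquad D'=J^{-1}YDY^\dagger J^{-1}.
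$$

The spectrum of $D'$ consists of $N-2M$ zeros and the eigenvalues $d_1,\dots,d_M$ of $(1-\Theta)^{1/2}D(1-\Theta)^{1/2}$. Since $\det J^2=\det\Theta^{-1}$, we have

$$
dH\propto(\det C)^{2M}dC\,dD\,dY=(\det\Theta)^{N+M}\det(E-H'-D')^{2M}\,dH'\,dD\,dY .
$$

On functions of $Y^\dagger Y=\Theta^{-1}-1$, the usual Wishart Jacobian replaces $dY$, up to a constant, by

$$
\det(Y^\dagger Y)^{N-2M}d(Y^\dagger Y)=\det(1-\Theta)^{N-2M}(\det\Theta)^{-N}d\Theta .
$$

With the projector $\Pi=\Psi\Theta\Psi^\dagger=1-\Xi\Xi^\dagger$ and the relation $H\Psi=E\Psi-\binom D0$, we also have

$$
\operatorname{tr}H^2-\operatorname{tr}H'^2=2\operatorname{tr}\Pi H^2-\operatorname{tr}(\Pi H)^2
=ME^2+2\operatorname{tr}(D^2-ED)\Theta-\operatorname{tr}(D\Theta)^2 .
$$

Hence the density of $(D,X)$, supported on $0<X<N$, is proportional to

$$
\frac{\Phi_N(d)}{\Phi_N(0)}\,(\det X)^M e^{-\Lambda_N}, \tag{5}
$$

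where

$$
\begin{aligned}
\Phi_N(d)&=\big\langle\det(E-H'-D')^{2M}\big\rangle_{H'},\\
\Lambda_N&=-(N-2M)\operatorname{tr}\ln(1-\Theta)+N\operatorname{tr}\big[(D^2-ED)\Theta-\tfrac12(D\Theta)^2\big],
\end{aligned}
$$

and $H'$ has weight $\exp(-\frac N2\operatorname{tr}H'^2)$.

We evaluate $\Phi_N$ by the duality and saddle-point argument of Brézin and Hikami; see [10]. Let $f(Z,A)=\det(Z\otimes1-1\otimes iA)$, with $Z$ and $A$ Hermitian of sizes $N-M$ and $2M$. In terms of their eigenvalues put $r_{jk}=(Z_j-iA_k)^{-1}$. Differentiating the determinant twice shows that the two matrix Laplacians agree:

$$
\nabla_Z^2f=f\Big[\sum_j\Big(\sum_kr_{jk}\Big)^2-\sum_k\Big(\sum_jr_{jk}\Big)^2\Big]=\nabla_A^2f .
$$

A Gaussian average acts on polynomials as $\exp(\nabla^2/2N)$. Therefore $\langle f(Z-H',0)\rangle_{H'}=\langle f(Z,A)\rangle_A$, where $A$ has weight $\exp(-\frac N2\operatorname{tr}A^2)$. Taking $Z=E-D'$ and passing to the eigenvalues $w_k$ of $E-iA$, we get

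$$
\Phi_N(d)\propto\int\Delta(w)^2\prod_{k=1}^{2M}\Big[w_k^{N-2M}e^{N(w_k-E)^2/2}\prod_{j=1}^M(w_k-d_j)\,dw_k\Big]. \tag{6}
$$

Shift each contour from $\operatorname{Re}w=E$ to $\operatorname{Re}w=E/2$. On this line $|we^{(w-E)^2/2}|$ is proportional to $|w|e^{-|w|^2/2}$. Its only maxima are at $z=E/2+i\kappa$ and $\bar z$, and both are nondegenerate saddle points of $\ln w+(w-E)^2/2$.

Suppose that $k$ variables lie near $z$ and the others near $\bar z$. Rescaling their deviations by $N^{-1/2}$ produces the factor $N^{-[k^2+(2M-k)^2]/2}$, so the terms with $k=M$ dominate. These terms are equal by symmetry. At $d=0$ their leading coefficient is nonzero, because it is a nonzero multiple of two integrals $\int\Delta(y)^2e^{-\alpha\sum y_i^2}d^My\propto\alpha^{-M^2/2}$ with $\operatorname{Re}\alpha>0$. Since $z\bar z=1$, Laplace's method gives

$$
\frac{\Phi_N(d)}{\Phi_N(0)}\longrightarrow\prod_{j=1}^M(z-d_j)^M(\bar z-d_j)^M=\prod_{j=1}^M(1-Ed_j+d_j^2)^M . \tag{7}
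$$

These polynomials have degree at most $2M$ in each $d_j$, so their coefficients converge too. Thus (5) tends pointwise to

$$
\det(1-ED+D^2)^M(\det X)^Me^{-\operatorname{tr}(1-ED+D^2)X}. \tag{8}
$$

To see that the convergence is dominated, put

$$
a=\operatorname{tr}\Theta(1-\Theta/2)^{-1},\qquad b=\operatorname{tr}D^2\Theta(1-\Theta/2).
$$

Comparison of power series gives $-\operatorname{tr}\ln(1-\Theta)\ge a$. The inequality between arithmetic and geometric means, applied in the eigenbasis of $\Theta$, gives $\operatorname{tr}(D\Theta)^2\le\operatorname{tr}D^2\Theta^2$ and $|\operatorname{tr}D\Theta|\le(a+b)/2$. As $|E|<2$, there is an $\epsilon>0$ such that for all large $N$

$$
\Lambda_N\ge\big(N-2M-N|E|/2\big)(a+b)\ge\epsilon\operatorname{tr}(1+D^2)X .
$$

Contractions do not increase singular values, so the first factor in (5) is at most a constant times $\prod_j(1+d_j^2)^M\le\det(1+D^2)^M$. Integrating the resulting majorant over $X>0$ leaves a multiple of $\det(1+D^2)^{-M}$, which is integrable. Hence $(D,X)$ converges in total variation to the law with density proportional to (8).

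Under this limiting law, set

$$
W=(D-\bar z)X(D-z),\qquad U=(D-z)(D-\bar z)^{-1}.
$$

Since $dW=\det(1-ED+D^2)^MdX$, the measure factorizes as

$$
(\det W)^Me^{-\operatorname{tr}W}dW\;\times\;\det(1-ED+D^2)^{-M}dD .
$$

The second factor is the matrix Cauchy law (compare [11]), whose Cayley transform $U$ is Haar distributed [12]. Using $(D-\bar z)^{-1}=(1-U)/2i\kappa$, we rewrite (4) as

$$
\Gamma=LWL^\dagger,\qquad L=\frac{1}{2i\sqrt{\kappa\gamma}}\big[(z+i\gamma)-(\bar z+i\gamma)U\big].
$$

The two diagonal coefficients of $L$ have squared moduli $(g\pm1)/2$. Their common phase drops out of $L^\dagger L$, and their relative phase can be absorbed into $U$. Then $L^\dagger L=\Sigma$, which proves the claim (3). From now on $\Gamma$ stands for $W\Sigma$.

We turn to the Schur averages, which were used at ideal coupling in [13]. For nonnegative integers $l=(l_0,\dots,l_{M-1})$ define

$$
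s_l(x)=\frac{\det[x_c^{\,l_j}]}{\det[x_c^{\,j}]},\qquad
R_l(g)=\frac{\det[P_{l_j}(g_c)]}{\det[P_j(g_c)]},\qquad
\omega(l)=\frac{\prod_j(l_j+M)!}{\prod_{i<j}(l_i+l_j+1)},
$$

where $P_n$ are the Legendre polynomials. For a matrix argument, $s_l$ is evaluated at the eigenvalues. With $l^0=(0,1,\dots,M-1)$, the central identity is

$$
\big\langle s_l(\Gamma)\big\rangle=\frac{\omega(l)}{\omega(l^0)}\,R_l(g). \tag{9}
$$

Up to normalization, $R_l$ is a spherical function of a complex Grassmannian, and (9) is a form of the Berezin–Karpelevich formula [14]. The following direct proof adapts the classical argument that $(x+iy)^m$ is orthogonal on the sphere to all polynomials of lower degree.

Both sides of (9) are antisymmetric in $l$, so we may assume $l_0<\dots<l_{M-1}$. Then $s_l$ is an irreducible character of $GL_M$. It is a homogeneous polynomial of degree $m=\sum_j(l_j-j)$ in the matrix entries. Write $\Omega(g)$ for the left side of (9).

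First, $\Omega$ is a symmetric polynomial whose part of degree $m$ is a multiple of $s_l(g)$. Indeed, by (3) it is homogeneous of degree $m$ in $g$ and $h$ together, and invariant under permutations of the channels. It is even in each $h_c$, as one sees by reversing the sign of a row of $U$. Substituting $h_c^2=g_c^2-1$ gives a polynomial in $g$ of degree at most $m$, whose part of degree $m$ is obtained by setting $h=g$. But for $h=g$ we have $\Sigma=\frac12(1+U^\dagger)g(1+U)$, so that this part equals

$$
\big\langle s_l(gW')\big\rangle,\qquad W'=\tfrac12(1+U)W(1+U^\dagger). \tag{10}
$$

The law of $W'$ is invariant under unitary conjugation. By Schur's lemma its average in the irreducible representation is a scalar, and (10) is a multiple of $s_l(g)$.

Second, $\Omega$ is orthogonal to every symmetric polynomial $\chi(g)$ of degree less than $m$:

$$
\int_{[-1,1]^M}\Omega(g)\,\chi(g)\,\Delta(g)^2\,d^Mg=0 . \tag{11}
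$$

To prove this, take $\mathcal U$ Haar distributed in $U(2M)$. We use its standard polar decomposition [15], in which the $M$ transmission eigenvalues $\tau_c$ have density proportional to $\Delta(\tau)^2$ on $[0,1]^M$. With $g=1-2\tau$ and $\sigma=\sqrt{1-g^2}$, it gives

$$
\mathcal G=\mathcal U^\dagger\begin{pmatrix}1&0\\0&-1\end{pmatrix}\mathcal U
=\begin{pmatrix}u^\dagger gu&u^\dagger\sigma v\\ v^\dagger\sigma u&-v^\dagger gv\end{pmatrix},
$$

where $u$ and $v$ are Haar distributed in $U(M)$, independently of each other and of $g$. Consider the $M\times M$ matrix

$$
\mathcal Z=\tfrac12\begin{pmatrix}1&i\end{pmatrix}\mathcal G\begin{pmatrix}1\\ i\end{pmatrix}. \tag{12}
$$

Multiplying out shows that $u\mathcal Zu^\dagger$ is exactly the matrix (3), with $h=i\sigma$ and $U=vu^\dagger$. Thus the integral (11) is proportional to $\langle s_l(W\mathcal Z)\chi(g)\rangle$, with $W$ independent of $\mathcal U$.

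The law of $\mathcal G$ is unchanged by the block rotation

$$
\mathcal G\to O^T\mathcal GO,\qquad O=\begin{pmatrix}\cos\varphi&\sin\varphi\\-\sin\varphi&\cos\varphi\end{pmatrix}.
$$

This rotation multiplies $\mathcal Z$ by $e^{2i\varphi}$, and hence $s_l(W\mathcal Z)$ by $e^{2im\varphi}$. On the other hand, $\chi(g)$ is a polynomial of degree less than $m$ in the entries of $u^\dagger gu$. It therefore becomes a trigonometric polynomial in $2\varphi$ of degree less than $m$. Averaging over $\varphi$ proves (11).

The polynomial $R_l$ has the same two properties. Its leading part is a nonzero multiple of $s_l(g)$, so the $R_l$ form a basis of the symmetric polynomials that respects degree. Its denominator is a multiple of $\Delta(g)$, so different $R_l$ are orthogonal by Andréief's identity

$$
\int\det[f_i(x_c)]\det[\tilde f_j(x_c)]\,d^Mx=M!\,\det\Big[\int f_i\tilde f_j\,dx\Big].
$$

For a suitable constant $K_l$, the difference $\Omega-K_lR_l$ has degree less than $m$ and is orthogonal to all symmetric polynomials of such degree. Hence $\Omega=K_lR_l$.

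The constant is fixed at $g=1$, where $\Sigma=1$. Up to factors independent of $l$, Andréief's identity and l'Hôpital's rule give

$$
\Omega(1)\propto\det\big[(l_j+M+i)!\big]=\Delta(l)\prod_j(l_j+M)!, \tag{13}
$$

$$
R_l(1)\propto\det\big[P^{(i)}_{l_j}(1)\big]\propto\Delta(l)\prod_{i<j}(l_i+l_j+1), \tag{14}
$$

with $0\le i,j<M$. In (13) we used that $(n+M+i)!/(n+M)!$ is monic of degree $i$ in $n$. In (14) we used that $P_n^{(i)}(1)=\prod_{r<i}[n(n+1)-r(r+1)]/(2^ii!)$ has degree $i$ in $n(n+1)$. Thus $K_l\propto\omega(l)$, and $K_{l^0}=1$ completes the proof of (9).

We can now find the density. Suppose for the moment that the $g_c\ge1$ are distinct. For an integer $p\ge0$, let $l^{k,p}$ be $l^0$ with its entry $k$ replaced by $k+p$. Multiplying $\det[x_c^{\,j}]$ by $\sum_cx_c^p$ shows that

$$
\operatorname{tr}\Gamma^p=\sum_{k=0}^{M-1}s_{l^{k,p}}(\Gamma).
$$

Since $\prod_{j=0}^{M-1}(n+j+1)=(n+M)!/n!$, the constants in (9) collapse to

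$$
\frac{\omega(l^{k,p})}{\omega(l^0)}=\frac{(k+p)!}{k!}\,\frac{2k+p+1}{2k+1}. \tag{15}
$$

By Cramer's rule, $R_{l^{k,p}}(g)$ is the coefficient of $P_k$ in the polynomial of degree less than $M$ that interpolates $P_{k+p}$ at the points $g_c$. That polynomial is $\sum_cP_{k+p}(g_c)\ell_c(\lambda)$, where

$$
\ell_c(\lambda)=\prod_{a\ne c}\frac{g_a-\lambda}{g_a-g_c}=\sum_{k=0}^{M-1}(2k+1)\,a_{ck}P_k(\lambda),\qquad
a_{ck}=\frac12\int_{-1}^1P_k\,\ell_c\,d\lambda . \tag{16}
$$

Combining (9), (15) and (16), we obtain all the moments:

$$
\big\langle\operatorname{tr}\Gamma^p\big\rangle=\sum_{c=1}^M\sum_{k=0}^{M-1}\frac{a_{ck}}{k!}\,(2k+p+1)\,(k+p)!\,P_{k+p}(g_c). \tag{17}
$$

The Bessel functions of [5] enter as generating functions of the $P_n$. Put

$$
\phi(x,\lambda)=e^{-\lambda x}I_0\big(x\sqrt{\lambda^2-1}\big)=\frac1\pi\int_0^\pi e^{-x\xi}d\theta,\qquad \xi=\lambda+\sqrt{\lambda^2-1}\cos\theta .
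$$

Laplace's two integrals [16] state that $P_n(\lambda)=\pi^{-1}\int_0^\pi\xi^nd\theta$ for all $\lambda$, and that $P_n(\lambda)=\pi^{-1}\int_0^\pi\xi^{-n-1}d\theta$ for $\lambda\ge1$. They give, respectively,

$$
\phi(x,\lambda)=\sum_{n\ge0}P_n(\lambda)\frac{(-x)^n}{n!},\qquad
\int_0^\infty x^n\phi(x,g_c)\,dx=n!\,P_n(g_c). \tag{18}
$$

Define $\phi_c(x)=\phi(x,g_c)$ and

$$
f_c(x)=\frac12\int_{-1}^1\phi(x,\lambda)\,\ell_c(-\lambda)\,d\lambda=\sum_{k=0}^{M-1}a_{ck}\frac{x^k}{k!}, \tag{19}
$$

where the last equality follows from (16), (18) and $P_n(-\lambda)=(-1)^nP_n(\lambda)$. One integration by parts yields

$$
\int_0^\infty x^{p+1}\big[\phi_c\,(x^k)'-x^k\phi_c'\big]dx=(2k+p+1)\,(k+p)!\,P_{k+p}(g_c).
$$

Therefore (17) is the $p$th moment of

$$
\rho(x)=x\sum_{c=1}^M\big(\phi_cf_c'-f_c\phi_c'\big),\qquad x>0. \tag{20}
$$

The function $\rho$ decays exponentially. The mean eigenvalue measure of $W\Sigma$ also has an exponential tail, because $\Sigma$ is bounded. The Fourier transforms of the two measures are thus analytic in a strip about the real axis and have the same Taylor series at zero. So $\rho$ is the mean eigenvalue density of $\Gamma$. The substitution $x=1/t$ now gives the result of [5].

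**Theorem.** *Let $H$ belong to the Gaussian unitary ensemble, and fix $M\ge1$, $|E|<2$ and $\gamma_1,\dots,\gamma_M>0$. As $N\to\infty$, the distribution (2) converges in total variation to the density on $t>0$ given by*

$$
\mathcal P_M(t)=\frac1{Mt}\sum_{c=1}^M\Big(F_c^F\frac{\partial F_c^B}{\partial t}-F_c^B\frac{\partial F_c^F}{\partial t}\Big), \tag{21}
$$

$$
\begin{aligned}
F_c^B&=e^{-g_c/t}\,I_0\big(t^{-1}\sqrt{g_c^2-1}\big)\prod_{a\ne c}\frac1{g_a-g_c},\\
F_c^F&=\frac12\int_{-1}^1d\lambda\;e^{-\lambda/t}J_0\big(t^{-1}\sqrt{1-\lambda^2}\big)\prod_{a\ne c}(g_a+\lambda).
\end{aligned}
$$

*When some of the $g_c$ coincide, the sum is understood as its limit.*

Only the last sentence still needs proof. By (19), the density (20) depends on the $g_c$ only through $\sum_c\phi(x,g_c)\ell_c(-\lambda)$ and its $x$-derivative. This sum is the interpolation polynomial of the entire function $\phi(x,\cdot)$, evaluated at $-\lambda$. As nodes merge, it converges together with its $x$-derivative to the Hermite interpolant, locally uniformly in $x$. The law of $W\Sigma$ is also weakly continuous in $g$, so the identity passes to the limit.

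For equivalent channels all $g_c$ equal one number $g$, and the interpolant is a Taylor polynomial:

$$
\sum_{n=0}^{M-1}B_n\,(g+\lambda)^n,\qquad B_n=\frac1{n!}\Big(-\frac\partial{\partial g}\Big)^n\phi(1/t,g).
$$

Equation (21) then takes the second form given in [5],

$$
\mathcal P^{\rm eq}_M(t)=\frac1{Mt}\sum_{n=0}^{M-1}\Big(F_n\frac{\partial B_n}{\partial t}-B_n\frac{\partial F_n}{\partial t}\Big), \tag{22}
$$

$$
F_n=\frac12\int_{-1}^1\phi(1/t,\lambda)(g+\lambda)^nd\lambda=\sum_{j=0}^n\frac1{(2j+1)!}\Big(\frac{\partial^2}{\partial g^2}-\frac2t\frac\partial{\partial g}\Big)^jg^n .
$$

For the last equality, note that $\frac12\int_{-1}^1e^{s\lambda}\phi(x,\lambda)d\lambda$ is the average of $e^{\mathbf n\cdot\mathbf k}$ over unit vectors $\mathbf n\in\mathbb R^3$, with $\mathbf k=(ix,0,s-x)$. It therefore equals $\sum_j(s^2-2sx)^j/(2j+1)!$. Put $s=\partial/\partial g$ and act on $g^n$.

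As a check, take $M=2$ and $g=1$. Then $B_0=e^{-x}$, $B_1=(x-x^2/2)e^{-x}$, $F_0=1$ and $F_1=1-x/3$. These give $\rho(x)=x^2(2-x+x^2/6)e^{-x}$, which is the Laguerre density of [4].

In conclusion, we have proved the Sommers–Savin–Sokolov formula for the Gaussian unitary ensemble, at any fixed number of channels, any positive couplings and any energy inside the spectrum. The only asymptotic integral in the proof is the ordinary $2M$-fold integral (6). The whole dependence on the couplings is contained in the Legendre determinant (9), and the products over channels in (21) are the Lagrange polynomials of the nodes $g_c$. The separate limit of infinitely many channels, also studied in [5], is not treated here.

---

[1] E. P. Wigner, Phys. Rev. **98**, 145 (1955); F. T. Smith, Phys. Rev. **118**, 349 (1960).

[2] Y. V. Fyodorov and D. V. Savin, arXiv:2606.10957.

[3] V. V. Sokolov and V. Zelevinsky, Phys. Rev. C **56**, 311 (1997).

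[4] P. W. Brouwer, K. M. Frahm, and C. W. J. Beenakker, Phys. Rev. Lett. **78**, 4737 (1997); Waves Random Media **9**, 91 (1999).

[5] H.-J. Sommers, D. V. Savin, and V. V. Sokolov, Phys. Rev. Lett. **87**, 094101 (2001).

[6] D. V. Savin and H.-J. Sommers, Phys. Rev. E **68**, 036211 (2003).

[7] D. V. Savin, Y. V. Fyodorov, and H.-J. Sommers, Phys. Rev. E **63**, 035202 (2001).

[8] A. Grabsch, D. V. Savin, and C. Texier, J. Phys. A **51**, 404001 (2018); corrigendum, **52**, 479502 (2019).

[9] I. F. Araujo, arXiv:2610.04170.

[10] E. Brézin and S. Hikami, Commun. Math. Phys. **214**, 111 (2000); **283**, 507 (2008). For the differential-operator approach to the duality see P. Desrosiers, arXiv:0801.3438.

[11] Y. V. Fyodorov, B. A. Khoruzhenko, and A. Nock, arXiv:1304.4368.

[12] P. J. Forrester, *Log-Gases and Random Matrices* (Princeton University Press, 2010), Chap. 2.

[13] M. Novaes, J. Math. Phys. **56**, 062110 (2015).

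[14] F. A. Berezin and F. I. Karpelevich, Dokl. Akad. Nauk SSSR **118**, 9 (1958); B. Hoogenboom, Ark. Mat. **20**, 69 (1982). For the interpretation as orthogonal polynomials see A. T. James and A. G. Constantine, Proc. London Math. Soc. **29**, 174 (1974).

[15] C. W. J. Beenakker, Rev. Mod. Phys. **69**, 731 (1997); see also Eqs. (11) and (12) of [2].

[16] E. T. Whittaker and G. N. Watson, *A Course of Modern Analysis*, 4th ed. (Cambridge University Press, 1927), Chap. XV.
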